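\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\title{\textbf{A capture-recapture estimator for populations with unobserved heterogeneous catchability in both stages, and the sample sizes at which it converges}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage capture-recapture experiments in which the second sample is recruited sequentially, as in respondent driven sampling (RDS). Berchenko, White, Wejnert and Frost gave an estimator of the population size $N$ that is consistent for an arbitrary first stage, provided that the second-stage capture probabilities are proportional to an observed covariate. We show that under successive sampling no covariate is needed. The size $S_1$ of the first sample, and the positions at which its members appear among the $S_2$ recruits, suffice to estimate $N$ consistently, even if the catchabilities are unknown and differ arbitrarily between marked and unmarked individuals. We also find exactly which sample sizes make this possible. When the ratio of any two catchabilities is bounded, the condition is $\log S_1/\log(eN/S_2)\to\infty$. When only the ratio of mean to minimum catchability is bounded, as for power-law degrees, it is $(S_2/N)\log S_1\to\infty$. We give upper and lower bounds on the error in both cases, with full proofs in the appendix.
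\end{abstract}

\section{Introduction}

The Lincoln-Petersen estimator fails when the individuals who are easy to catch in one sample are also easy to catch in the other. One remedy is to treat catchability as latent, but then capture counts need not identify the population size \cite{Link,JLM}. Another is to explain catchability by observed covariates and weight by inverse probabilities \cite{Huggins,Alho}.

Berchenko, White, Wejnert and Frost \cite{BWWF} developed the second remedy for respondent driven sampling (RDS) \cite{Heckathorn}, where the covariate is the network degree. Their main theorem concerns samples that are fixed fractions of the population. It states that an inverse-degree weighted estimator $\hat N_{adj}$ satisfies $\hat N_{adj}/N\to1$, with relative error $O(\sqrt{\log N/N})$, whatever the capture probabilities in the first stage. The price is that the second-stage inclusion probabilities must be exactly proportional to the recorded covariate. As those authors note, this is doubtful for two reasons: degrees are misreported, and sampling without replacement destroys proportionality.

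Later work has addressed both concerns by modelling. Gile \cite{Gile} described RDS as \emph{successive sampling}, in which each recruit is drawn from those remaining with probability proportional to a size. This model underlies current RDS estimators \cite{Fellows}. It has been used to infer $N$ from the decline of observed sizes along the sample \cite{BNW,HGM}, from a known population characteristic together with observed sizes \cite{AK}, and from two overlapping RDS surveys \cite{KH}. McLaughlin et al.\ \cite{McL} add a measurement model linking reported degree to true visibility. Other methods use degrees together with recruitment times \cite{BRF,CWH} or reported contacts \cite{Khan}. Seeding and plant-capture designs \cite{LYC,GA} need no covariate, but give all members of a group the same detection rate. We know of no earlier consistency theorem for a two-stage design in which both stages have unrestricted, unobserved heterogeneity.

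In this paper we prove such a theorem. We keep the arbitrary first stage of \cite{BWWF}, assume successive sampling in the second stage, and drop the covariate altogether. The estimator uses no degrees, recruitment times or repeat captures within a stage. It needs only the size of the first sample and the order in which marked and unmarked individuals are recruited. The samples may be vanishing fractions of the population, and our conditions on their sizes are necessary as well as sufficient.

The problem is related to estimating the number of unseen species, where the scale $N/\log N$ is familiar \cite{VV,OSW,WY}, and our lower bounds use moment matching in the manner of \cite{WY}. In that literature one sees how often each species is drawn, and the unknown distribution enters the expected counts linearly. Here it is seen only through an unknown nonlinear change of time, so the upper bounds require different arguments.

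Section 2.1 gives the model and the estimator. Section 2.2 states the convergence theorem, and section 2.3 shows that its sample size conditions cannot be weakened. Section 3 applies the results to RDS and shows how to retain the accuracy of $\hat N_{adj}$ when its assumption holds. Section 4 discusses the limitations.

\section{Theory}

\subsection{Setting and notations}

A \emph{population} $\theta$ consists of individuals $1,\dots,N$, a set $A$ of $S_1\ge1$ marked individuals, and catchabilities $w_i>0$. The set $A$ is the first sample. It is an arbitrary fixed set and may depend on the $w_i$ in any way; if it is random, we condition on it.

In the second stage $S_2\ge 1$ individuals are drawn one at a time without replacement, each with probability proportional to $w_i$ among those not yet drawn. Let $Y_j$ be the number of marked individuals among the first $j$ draws, with $Y_0=0$. The data are
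\[
S_1\quad\text{and}\quad Y_1,\dots,Y_{S_2}.
\]
None of the $w_i$ is observed. Only their ratios matter, so we scale every population to have $\min_iw_i=1$. We measure heterogeneity by
\[
H_\infty(\theta)=\max_iw_i
\qquad\text{or}\qquad
H_1(\theta)=\max\Big\{\frac1N\sum_{i=1}^Nw_i,\ \frac1{S_1}\sum_{i\in A}w_i\Big\}\le H_\infty(\theta).
\]
If the catchabilities are proportional to degrees, $H_1$ is at most the larger of the mean degrees in the population and in $A$.

It is classical \cite{Gordon} that the draws can be generated by independent exponential clocks $Z_i$ with rates $w_i$, individuals being drawn in increasing order of $Z_i$. The expected fractions of $A$ and of the population drawn by time $t$ are
\[
a(t)=\frac1{S_1}\sum_{i\in A}(1-e^{-w_it}),\qquad b(t)=\frac1N\sum_{i=1}^N(1-e^{-w_it}).
\]
The time $t$ is a mathematical device and is not observed.

We first show why the existing estimators do not suffice. With a recorded covariate $d_i$, and sums taken over the second sample, the estimator of \cite{BWWF} is
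\[
\hat N_{adj}=S_1\,\frac{\sum_i1/d_i}{\sum_{i\in A}1/d_i}.
\]
Let half the population be marked with $w_i=2$, let the other half have $w_i=1$, and take $S_2=5N/8$. Sampling ends near $t=\log2$, when $3/4$ of the marked and $1/2$ of the unmarked individuals have been drawn. If $d_i=w_i$, then $\hat N_{adj}/N\to7/6$. If everybody reports the same degree, $\hat N_{adj}$ is the Lincoln-Petersen estimator and $\hat N_{adj}/N\to5/6$.

The order of the draws contains the missing information. The points $(Y_j/S_1,\,j)$ lie close to an initial arc of the analytic curve $t\mapsto(a(t),Nb(t))$. This curve ends at $(1,N)$, and its shape is determined by any arc of it, even though its parametrization is unknown.

Put $\epsilon=S_1^{-1/3}$. Consider a candidate population $\tilde\theta$ with $S_1$ marked members, size $\tilde N\le S_1S_2$, and functions $\tilde a,\tilde b$. We say that it \emph{fits} the data if for each $j=0,\dots,S_2$ there is a $t\ge0$ with
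\begin{equation}\label{fit}
|\tilde a(t)-Y_j/S_1|\le\epsilon,\qquad|\tilde b(t)-j/\tilde N|\le\epsilon.
\end{equation}
For $p\in\{1,\infty\}$, choose a fitting population whose $H_p$ is at most twice the infimum over all fitting populations, and let $\hat N_p$ be its size. If no population fits, put $\hat N_p=S_2$. Thus we report the size of a population that explains the data with nearly the least heterogeneity, an instance of a principle used by Donoho \cite{Donoho}. No bound on the true heterogeneity has to be supplied.

\subsection{Convergence and robustness of $\hat N_\infty$ and $\hat N_1$}

The accuracy is governed by
\[
\kappa=\frac{\log S_1}{\log(eN/S_2)},\qquad\lambda=\frac{S_2}N\log S_1,
\]
which satisfy $\lambda\le\kappa\le\log S_1$. Write $q(S_1)=8S_1^{1/3}\exp(-S_1^{1/3}/2)$. Our main result is the following.

\begin{theorem}\label{upper}
For each $K\ge1$ there are constants $c,C>0$ such that, for every population, the following hold with probability at least $1-q(S_1)$, simultaneously for all $S_2\le N$.
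\begin{itemize}
\item[(a)] If $H_\infty\le K$ and $\kappa\ge C$, then $|\hat N_\infty/N-1|\le\exp(-\kappa^{1/500})$.
\item[(b)] If $H_1\le K$ and $\lambda\ge C$, then $|\hat N_1/N-1|\le\lambda^{-c}$.
\end{itemize}
For fixed $S_2$, the same bounds plus $S_1q(S_1)$ hold for $\E|\hat N_p/N-1|$. In particular, $\hat N_p/N\to1$ in probability and in mean as $\kappa\to\infty$ in case (a), and as $\lambda\to\infty$ in case (b).
\end{theorem}
\noindent\emph{Proof.} See appendix.

\begin{remark}
Theorem 2 of \cite{BWWF} says that $\hat N_{adj}$ is indifferent to the capture probabilities in the first stage. Theorem \ref{upper} extends this indifference to both stages, subject only to the bound on $H_p$. For instance, $A$ may consist of the $S_1$ least catchable individuals. If $S_2$ is a fixed fraction of $N$, then $S_1$ may tend to infinity arbitrarily slowly.
\end{remark}

\begin{remark}\label{poisson}
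Since the bounds hold for all $S_2$ at once, any stopping rule is allowed. Stopping the clocks at time $1$, with rates $-\log(1-\pi_i)$, includes the individuals independently with any prescribed probabilities $\pi_i$. If these are bounded away from $0$ and $1$, part (a) applies whether or not a covariate proportional to them exists.
\end{remark}

\begin{remark}
The proof gives the same bounds for every fitting population with $H_p\le K$. When $K$ is known, the sizes of these populations therefore form a confidence set with coverage at least $1-q(S_1)$ and vanishing relative width.
\end{remark}

\subsection{Necessity of the sample size conditions}

\begin{theorem}\label{lower}
For each $K>1$ there are constants $c,C>0$ with the following property. Let $N\ge C$, $S_1+S_2\le0.9N$ and $p\in\{1,\infty\}$. For every estimator $\hat N$ there is a population with $S_1$ marked members, size $N'\in[N,2N]$ and $H_p\le K$, for which, with probability at least $1/4$,
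\[
\Big|\frac{\hat N}{N'}-1\Big|\ge
\begin{cases}
c\exp\big(-C\min\{\kappa,\ \log N/\log\log N\}\big),&p=\infty,\\
c\exp(-C\sqrt\lambda\,),&p=1.
\end{cases}
\]
\end{theorem}
\noindent\emph{Proof.} See appendix.
\medskip

Replacing $N$ by $N'\in[N,2N]$ changes $\kappa$ and $\lambda$ by at most a factor of two. The two theorems therefore give exact thresholds.

\begin{theorem}\label{threshold}
Fix $K>1$, and let $N\to\infty$ with $S_1+S_2\le0.9N$. Among populations with $S_1$ marked members and size in $[N,2N]$, the size can be estimated with relative error tending to zero in probability
\begin{itemize}
\item[(a)] uniformly over $H_\infty\le K$ if and only if $\kappa\to\infty$;
\item[(b)] uniformly over $H_1\le K$ if and only if $\lambda\to\infty$.
\end{itemize}
\end{theorem}

If $S_1$ is at least a fixed power of $N$, these conditions read $S_2=N^{1-o(1)}$ and $S_2\gg N/\log N$. In the regime of \cite{BWWF}, where both samples are fixed fractions of $N$, the best error under $H_\infty\le K$ lies between $\exp(-C\log N/\log\log N)$ and $\exp(-c(\log N)^{1/500})$. It is smaller than every negative power of $\log N$ and larger than every negative power of $N$.

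\section{Application to RDS}

\subsection{Recruitment on a random network}

Give individual $i$ a total of $d_i$ half-edges, and pair all half-edges uniformly at random. Suppose that $i$ accepts an invitation only through $w_i$ of these, where $1\le w_i\le d_i$. The seeds, the set $A$ and the accepting half-edges are fixed before the pairing. Recruitment repeatedly follows an unused half-edge of a participant, chosen by any rule that depends only on what has been revealed so far. Any number of coupons is allowed.

The recruits then form a successive sample from the non-seed population, with catchabilities proportional to $w_i$. For $w_i=d_i$ this is Gile's observation \cite{Gile}, and the argument in general is the same. Every accepting half-edge of a non-participant is still unpaired, and the partner of the half-edge being followed is uniform among the other unpaired ones. Hence a new recruit is $i$ with probability proportional to $w_i$. If recruitment ends, we may complete the ordering by fictitious draws.

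Theorem \ref{upper} thus applies to the non-seed population, with the realized number of recruits as $S_2$, and the seeds can be added back afterwards. In this model even a correctly reported degree need not be proportional to catchability.

\subsection{Using the reported degrees}

When the assumption of \cite{BWWF} is correct, the bound for $\hat N_{adj}$ is much smaller than that of Theorem \ref{upper}. There is no need to choose between the two estimators. Let $h=\exp(-(\log S_1)^{1/600})$ and put
\[
\hat N_{safe}=\begin{cases}\hat N_{adj},&\text{if $\hat N_{adj}$ is defined and }|\hat N_{adj}/\hat N_\infty-1|\le h,\\ \hat N_\infty,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{safe}
Fix $K\ge1$ and $\alpha_0>0$. Let $H_\infty\le K$ and let $S_1$ be sufficiently large. With probability at least $1-q(S_1)$, for all $S_2\ge\alpha_0N$ and whatever degrees are reported,
\begin{itemize}
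\item[(a)] $|\hat N_{safe}/N-1|\le2h$;
\item[(b)] $\hat N_{safe}=\hat N_{adj}$ whenever $|\hat N_{adj}/N-1|\le h/2$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $\kappa\ge\log S_1/\log(e/\alpha_0)$, so Theorem \ref{upper}(a) gives $|\hat N_\infty/N-1|\le h/10$ for large $S_1$. Both claims follow from the triangle inequality.
\end{proof}

Since $\sqrt{\log N/N}=o(h)$, the estimator $\hat N_{safe}$ keeps the error bound of \cite{BWWF} when proportionality holds, and remains consistent when it fails. The same construction protects any other covariate-based estimator.

\section{Discussion}

In a sequential recapture stage, the order of recruitment can replace the covariate. The holder of the first-stage list has to disclose only its size, and each recruit has to disclose only whether he or she is on it.

This does not contradict the non-identifiability found by Link \cite{Link}. We observe an ordering as well as counts, and a bound on $H_p$ excludes a large group of nearly uncatchable individuals. Theorem \ref{lower} shows what remains of that difficulty: without a trustworthy covariate, no estimator converges at a polynomial rate.

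The results have limitations. Successive sampling is an assumption about the order of recruitment, which \cite{BWWF} did not need, and it does not describe networks with homophily. The thresholds in Theorem \ref{threshold} are exact, but the rates in Theorems \ref{upper} and \ref{lower} do not match, and the exponent $1/500$ is a product of the proof. The constants are too large for the bounds to be informative at the sizes of present surveys. Finally, we have not given an efficient algorithm for the minimization or evaluated the estimators on data.

\section{Appendix}

We write $m=S_1$, $n=S_2$ and $\alpha=n/N$. The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences.

\subsection{Comparing two populations that fit}

\begin{lemma}\label{truth}
With probability at least $1-q(m)$, the true population fits the data for every $n$ with $N\le mn$.
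\end{lemma}
\begin{proof}
Let $\hat a(t)$ be the fraction of $i\in A$ with $Z_i\le t$. There are at most $2/\epsilon$ times at which $a$ is a positive multiple of $\epsilon/2$. At each, Hoeffding's inequality gives $|\hat a-a|\le\epsilon/2$ except with probability $2e^{-m\epsilon^2/2}$. By monotonicity, these inequalities imply $\sup_t|\hat a-a|\le\epsilon$. The same argument applies to $b$, since $N\ge m$. Now take $t$ in \eqref{fit} to be the $j$th smallest clock, or $0$ if $j=0$.
\end{proof}

In Lemmas \ref{arc}--\ref{ratio}, $\theta$ and $\tilde\theta$ are two populations that fit the same data and have $H_1\le K$. Put
\[
\rho=\tilde N/N,\qquad\phi=\tilde a^{-1}\circ a,\qquad g(t)=\rho\,\tilde b(\phi(t))-b(t).
\]
Thus $g$ is the vertical gap between the curves $(a,b)$ and $(\tilde a,\rho\tilde b)$.

Each $f\in\{a,b,\tilde a,\tilde b\}$ has the form $\int(1-e^{-wt})\,d\nu(w)$, where $\nu$ is a probability measure on $[1,\infty)$ with mean at most $K$. The quotient $f'/(1-f)$ is the mean of the tilted measure $d\nu_t\propto e^{-wt}d\nu$, which is nonincreasing in $t$. Hence, for $t\ge0$,
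\begin{equation}\label{basic}
1-f\le f'\le K(1-f),\qquad K^{-1}\le\phi'\le K,\qquad|g(t)-(\rho-1)|\le(\rho+1)e^{-t/K}.
\end{equation}
Let $\tau=c_0\alpha$, where $c_0=\min\{1/(4K),\,r/12\}$ and $r=r(K)$ is the constant of Lemma \ref{discs}. Since $\epsilon=(\alpha/e)^{\kappa/3}$ and $\tau\ge(\alpha/e)^{\log(1/c_0)}$, we have
\begin{equation}\label{epstau}
\epsilon\le\tau^{c\kappa}.
\end{equation}

\begin{lemma}\label{arc}
If $\kappa\ge C$, then $\rho\le8K^2$ and $|g|\le C\epsilon$ on $[0,\tau]$.
\end{lemma}
\begin{proof}
By \eqref{epstau} we may assume $\epsilon\le\tau/(100K^3)$. Let $t\le\tau$. Then $a(t),b(t)\le\alpha/4$, so $j=\lfloor Nb(t)\rfloor\le n$. Let $t_j$ and $s_j$ be times satisfying \eqref{fit} for $\theta$ and $\tilde\theta$. By \eqref{basic}, each $f$ is $K$-Lipschitz and $f^{-1}$ is $2$-Lipschitz on $[0,1/2]$. As $1/N\le\epsilon$, we obtain in turn
\[
|b(t_j)-b(t)|\le2\epsilon,\quad|t_j-t|\le4\epsilon,\quad|\tilde a(s_j)-a(t)|\le6K\epsilon,\quad|s_j-\phi(t)|\le12K\epsilon.
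\]
It follows that $|\tilde b(\phi(t))-j/\tilde N|\le13K^2\epsilon$, and so $|g(t)|\le(13K^2\rho+1)\epsilon$. At $t=\tau$ we have $\tilde b(\phi(\tau))\ge1-e^{-\tau/K}\ge\tau/(2K)$ and $b(\tau)\le K\tau$. Therefore $\rho\tau/(4K)\le K\tau+\epsilon\le2K\tau$, which bounds $\rho$.
\end{proof}

\begin{lemma}\label{discs}
There is $r=r(K)\in(0,1/4]$ such that, for every $t>0$, the function $g$ extends analytically to $|z-t|<r\min\{t,1\}$, with $|g|\le3(\rho+1)$. If both populations have $H_\infty\le K$, the same holds on $|z-t|<r$ for every $t\ge0$.
\end{lemma}
\begin{proof}
Put $v(t)=\min\{t,1\}$ in the first case and $v(t)=1$ in the second. Let $\psi=-\log(1-a)$ and $\tilde\psi=-\log(1-\tilde a)$, and let $\nu$ be the measure of $a$. For $|z|\le v(t)/(3K)$,
\[
\Big|\frac{1-a(t+z)}{1-a(t)}-1\Big|\le\int e^{w|z|}d\nu_t-1\le e^{K|z|}-1\le\frac12.
\]
In the first case the middle inequality holds because the integral equals $e^{\psi(t)-\psi(t-|z|)}$; in the second it holds because $w\le K$. So $\psi$ is analytic on this disc, and $|\psi(t+z)-\psi(t)|\le3K|z|$.

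The same is true of $\tilde\psi$ near $s=\phi(t)$, where $v(s)\ge v(t)/K$ and $\tilde\psi'(s)\ge1$. By Cauchy's estimates and Rouch\'e's theorem, $\tilde\psi$ has an analytic inverse on the disc of radius $cv(s)$ about $\tilde\psi(s)=\psi(t)$, with values within $v(s)/(3K)$ of $s$. Hence $\phi=\tilde\psi^{-1}\circ\psi$ is analytic on $|z-t|<rv(t)$ for a small $r$. Both $z$ and $\phi(z)$ lie in the right half-plane in the first case, and have real part at least $-1/(3K)$ in the second. In either region $|b|,|\tilde b|\le3$.
\end{proof}

\subsection{Bounded mean catchability}

We use standard facts about the hyperbolic metric, normalized as $2|dz|/(1-|z|^2)$ on the unit disc, and about harmonic measure \cite{GM}.

\begin{lemma}\label{mean}
If $\lambda\ge C$, then $|\rho-1|\le\lambda^{-c}$.
\end{lemma}
\begin{proof}
Lemma \ref{arc} applies, since $\kappa\ge\lambda$. We first show that at most small scales, $g$ extends to much larger discs than those of Lemma \ref{discs}. Let $\nu,\tilde\nu$ be the measures of $a,\tilde a$, and put
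\[
\vartheta(t)=\int w\min\{wt,1/(wt)\}\,d(\nu+\tilde\nu)(w),\qquad\text{so that}\qquad\int_0^\infty\vartheta(t)\frac{dt}t\le4K.
\]
Fix $t\le1/(2K)$. Let $\ell=\int_{w\le1/t}w\,d\nu$ and define $\tilde\ell$ likewise. By Markov's inequality both lie in $[1/2,K]$. For $\re z>0$ set $Q(z)=(|z|^2+t^2)/(t\re z)$. Use $|1-e^{-wz}-wz|\le w^2|z|^2/2$ for $w\le1/t$, and $|1-e^{-wz}|\le2$ otherwise. This gives
\begin{equation}\label{linear}
|a(z)-\ell z|,\ |\tilde a(z)-\tilde\ell z|\le2\vartheta(t)Q(z)\re z.
\end{equation}

Let $c_1$ be a small constant and $\Delta_t=\{\re z>0:\ Q(z)<c_1/\vartheta(t)\}$. For $z\in\Delta_t$ put $s_0=\ell z/\tilde\ell$. On the circle $|s-s_0|=\frac12\re s_0$ we have $Q(s)\le CQ(z)$, so \eqref{linear} yields
\[
|\tilde a(s)-a(z)-\tilde\ell(s-s_0)|\le Cc_1\re s_0<\tilde\ell|s-s_0|
\]
for small enough $c_1$. By Rouch\'e's theorem, $\tilde a(s)=a(z)$ has a unique, simple root inside the circle. This root is analytic in $z$ and is real for real $z$, so it extends $\phi$. It has positive real part, and therefore $|g|\le C$ on $\Delta_t$. If $M=c_1/(2\vartheta(t))\ge2$, then $\Delta_t$ is the disc with centre $Mt$ and radius $t\sqrt{M^2-1}$. Its hyperbolic density at $t$ is
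\[
\frac1t\sqrt{\frac{M+1}{M-1}}\le\frac{1+C\vartheta(t)}t .
\]

Let $\Omega$ be the union of these discs $\Delta_t$ with $M\ge2$ and the discs in the first part of Lemma \ref{discs}. All are centred on the real axis, so the extensions of $g$ agree on overlaps. The domain $\Omega$ is simply connected, symmetric about the real axis, and contained in the right half-plane. Its hyperbolic density at $t>0$ is thus at least $1/t$. For $t\le1/(2K)$ the density is at most $(1+C\vartheta(t))/t$; when $M<2$ this follows from Lemma \ref{discs}, because $\vartheta(t)>c_1/4$. For larger $t$ it is at most $C$. Hence, for $T\ge1$, the hyperbolic distance from $\tau$ to $T$ is at most $\log(1/\tau)+C_2T$, with $C_2=C_2(K)$.

Map $\Omega$ conformally onto the unit disc, sending $T$ to $0$ and $(0,T)$ to $(0,1)$. The interval $[\tau/2,\tau]$ becomes a segment $[u_1,u_2]$ with $1-u_1\ge\tau e^{-C_2T}$. Its hyperbolic length is at least $\log2$, so $u_2-u_1\ge(1-u_1)/4$. The Green potential
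\[
\frac1{u_2-u_1}\int_{u_1}^{u_2}\log\Big|\frac{1-uz}{z-u}\Big|\,du
\]
is bounded by an absolute constant, since $|1-uz|\le|z-u|+2(1-u_1)$. At $z=0$ it is at least $(1-u_1)/2$. So the segment has harmonic measure at least $c\tau e^{-C_2T}$ at $0$.

The two-constants theorem and Lemma \ref{arc} now give $|g(T)|\le C\exp(-c\lambda e^{-C_2T})$. Take $T=(\log\lambda)/(2C_2)$ and apply \eqref{basic}.
\end{proof}

\subsection{Bounded ratio of catchabilities}

Recall the Remez inequality \cite[Section 5.1]{BE}. If $p$ is a polynomial of degree at most $k$, $I$ is an interval, and $E\subset I$ has positive measure, then
\[
\sup_I|p|\le\big(x+\sqrt{x^2-1}\big)^k\sup_E|p|,\qquad x=2|I|/|E|-1.
\]
For complex $p$, this follows from the real case by rotating and taking real parts. The factor is at most $(4|I|/|E|)^k$. It is also at most $e^{3k\sqrt\xi}$ if $|E|\ge(1-\xi)|I|$ and $\xi\le1/4$.

\begin{lemma}\label{remez}
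Let $F$ be analytic with $|F|\le1$ on $|z|<R$. Let $E\subset[0,\tau']$ have positive measure, where $\tau'\le T\le R/2$. For every integer $k\ge1$,
\[
\sup_{[0,T]}|F|\le(4T/|E|)^k\Big(\sup_E|F|+4(\tau'/R)^k\Big).
\]
\end{lemma}
\begin{proof}
The Taylor polynomial of degree $k-1$ differs from $F$ by at most $2(|z|/R)^k$ on $|z|\le R/2$. Apply the Remez inequality to it, and note that $T\le(4T/|E|)\tau'$.
\end{proof}

Continuing $g$ through the discs of Lemma \ref{discs} would give only a power of $\kappa$, because $\phi$ may have branch points near the real axis. To avoid them we use an auxiliary polynomial that nearly vanishes on both curves. This device comes from Siegel's method in transcendence theory; see \cite{CP} for its use on graphs of entire functions. The idea is that, if the gap $g$ passed through every intermediate size, the polynomial would need more roots than its degree allows.

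\begin{lemma}\label{ratio}
If both populations have $H_\infty\le K$ and $\kappa\ge C$, then $|\rho-1|\le\exp(-\kappa^{1/500})$.
\end{lemma}
\begin{proof}
By Lemma \ref{arc} and \eqref{epstau}, we have $|g|\le\tau^k$ on $[0,\tau]$ for an integer $k\ge c\kappa$. All estimates below hold once $k$ is large in terms of $K$. Set
\[
T=k^{1/450},\qquad R=T^{110},\qquad D=\lceil R^2\rceil,\qquad L=D^2,\qquad I=[0,T/K].
\]
Then $L\log R=o(k)$ and $\phi(I)\subset[0,T]$. We claim that $|g|\le e^{-R}$ on $I$. By \eqref{basic} this implies $|\rho-1|\le e^{-R}+Ce^{-T/K^2}$, which proves the lemma. Suppose the claim is false.

\medskip\noindent\emph{Step 1: the gap takes every intermediate size.}
We show that for $R\le\mu\le2L$ the set
\[
E_\mu=\{t\in I:\ e^{-1.01\mu}\le|g(t)|\le e^{-\mu}\}
\]
has measure at least $c$. Apply Lemma \ref{remez} to $g/C$ on $|z|<r$, with $E=[0,\tau]$. It gives $|g|\le C3^{-k}<e^{-2L}$ on $[0,r/12]$. So the first point $t^*\in I$ with $|g(t^*)|=e^{-\mu}$ exists, and $J=[t^*-r/12,\,t^*]\subset I$.

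Let $p$ be the Taylor polynomial of $g$ at $t^*$ of degree $\lceil\mu\rceil$. By Lemma \ref{discs}, $|p-g|\le C12^{-\mu}\le e^{-2\mu}$ on $J$. Hence $|p|\le2e^{-1.01\mu}$ on $J\setminus E_\mu$. If $|E_\mu\cap J|\le10^{-6}|J|$, the Remez inequality would give
\[
e^{-\mu}=|p(t^*)|\le2e^{0.003(\mu+1)-1.01\mu},
\]
which is false.

\medskip\noindent\emph{Step 2: the auxiliary polynomial.}
Since $(D+1)^2>L$, there is a nonzero polynomial $P(x,y)$, of degree at most $D$ in each variable, such that $P(a(z),b(z))$ vanishes to order at least $L$ at $z=0$. Scale it so that its largest coefficient has modulus $1$. Define the entire functions
\[
F_\zeta(z)=e^{-B}P(a(z),b(z)+\zeta),\qquad\tilde F_\zeta(z)=e^{-B}P(\tilde a(z),\rho\tilde b(z)+\zeta).
\]
Here $B=CDR$, with $C\ge1$ chosen so that both have modulus at most $1$ for $|z|\le R$ and $|\zeta|\le1$. This is possible because all catchabilities are at most $K$. By the Schwarz lemma, $|F_\zeta-F_0|$ and $|\tilde F_\zeta-\tilde F_0|$ are at most $2|\zeta|$ there. Note that $\tilde F_\zeta(\phi(t))=F_{g(t)+\zeta}(t)$. For $\mu\ge0$ put
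\[
U(\mu)=-\log\ \sup\big\{\max(|F_\zeta(t)|,|\tilde F_\zeta(\phi(t))|):\ t\in I,\ |\zeta|\le e^{-\mu}\big\}.
\]
This function is nondecreasing. The arguments of $P$ in its definition are bounded by $C$, so $U(\mu)\ge B-CD\ge R$. We claim that
\begin{equation}\label{ends}
U(2R)\le CDR,\qquad U(L)\ge L-\log3.
\end{equation}

For the first bound, note that $a(I)\supset[0,1/2]$. For each $x\in[0,1/2]$, the polynomial $P(x,\cdot)$ is bounded by $e^{B-U(\mu)}$ on a disc of radius $e^{-\mu}$ centred in $[0,1]$. It is therefore bounded by $(2e^\mu)^De^{B-U(\mu)}$ on the unit disc, and so are its coefficients. These coefficients are polynomials in $x$ of degree at most $D$. Such a polynomial has coefficients at most $C^D$ times its maximum on $[0,1/2]$. Our scaling of $P$ now gives $U(\mu)\le B+D\mu+CD$.

For the second bound, the Schwarz lemma gives $|F_0(t)|\le(t/R)^L$, which is at most $e^{-L}$ on $[0,T]$. For $t\le\tau$,
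\[
|\tilde F_0(\phi(t))|=|F_{g(t)}(t)|\le(\tau/R)^L+2\tau^k\le3(\tau/R)^L,
\]
since $\tau\le1/e$ and $k-L\ge L\log R$. Apply Lemma \ref{remez} with $E=[0,\tau/K]$, $\tau'=\tau$ and exponent $L$. It gives $|\tilde F_0|\le7(4KT/R)^L\le e^{-L}$ on $[0,T]$. Allowing $|\zeta|\le e^{-L}$ adds at most $2e^{-L}$, and \eqref{ends} follows.

\medskip\noindent\emph{Step 3: two separated curves force $U$ to grow slowly.}
We show that
\begin{equation}\label{concave}
U(\mu/2)+U(2\mu)\le2.05\,U(\mu)\qquad(R\le\mu\le2L).
\end{equation}
Fix $t\in E_\mu$, and put $y_0=b(t)$ and $y_1=b(t)+g(t)$. The function $u(y)=B-\log|P(a(t),y)|$ is superharmonic or identically $+\infty$. It is at least $U(\mu/2)$ on the disc $|y-y_0|\le e^{-\mu/2}$. It is at least $U(2\mu)$ on the two disjoint discs of radius $e^{-2\mu}$ about $y_0$ and $y_1$. Away from $y_0,y_1$ the function
\[
\omega(y)=\frac{-\log|(y-y_0)(y-y_1)|-\mu-\log2}{2.01\,\mu}
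\]
is harmonic. It is at most $0$ on the large circle. It is at most $1$ on the two small circles, because $|y_0-y_1|\ge e^{-1.01\mu}$. The minimum principle gives
\[
u\ge U(\mu/2)+\omega\,\big(U(2\mu)-U(\mu/2)\big)
\]
in the region between these circles. Within distance $e^{-\mu}$ of $y_0$ or $y_1$ we have $\omega\ge(\mu-2\log2)/(2.01\mu)\ge0.495$, because $|y_0-y_1|\le e^{-\mu}$. At all such points, including those in the small discs,
\[
u\ge V:=0.495\,\big(U(\mu/2)+U(2\mu)\big).
\]

Thus, for $|\zeta|\le e^{-\mu}$, we have $|F_\zeta|\le e^{-V}$ on $E_\mu$ and $|\tilde F_\zeta|\le e^{-V}$ on $\phi(E_\mu)$. Both sets lie in $[0,T]$ and have measure at least $c$. Apply Lemma \ref{remez} with $\tau'=T$ and exponent $\lceil V/\log(R/T)\rceil$. It bounds both functions on $[0,T]$ by
\[
5e^{-V}(CT)^{1+V/(109\log T)}\le e^{-0.99V},
\]
where we used $V\ge0.99R$. So $U(\mu)\ge0.99V$. Since $0.99\cdot0.495>1/2.05$, this proves \eqref{concave}.

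\medskip\noindent\emph{Step 4: the contradiction.}
Let $U_j=U(2^jR)$, and let $j^*$ be the least integer with $2^{j^*}R\ge L$. For $1\le j\le j^*$, inequality \eqref{concave} reads
\[
U_{j+1}-\tfrac45U_j\le\tfrac54\big(U_j-\tfrac45U_{j-1}\big).
\]
Hence $U_{j+1}\le\frac45U_j+(\frac54)^jU_1$, and by induction $U_{j^*}\le3(\frac54)^{j^*}U_1$. With $\gamma=\log_2(5/4)<1/3$, the bounds \eqref{ends} give
\[
L-\log3\le C(L/R)^\gamma DR\le CR^{3+3\gamma}.
\]
This is impossible for large $R$, since $L\ge R^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Either $\kappa\ge1$ or $\lambda\ge1$ implies $N\le mn$. So on the event of Lemma \ref{truth} the true population fits, and the population selected by the estimator has $H_p\le2K$. Apply Lemma \ref{ratio} for (a) and Lemma \ref{mean} for (b), with $2K$ in place of $K$. Off that event we still have $|\hat N_p/N-1|\le m$, because $\hat N_p\le mn$. This gives the bounds in mean.
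\end{proof}

\subsection{Lower bounds}

In the next lemma and its proof, all constants are absolute.

\begin{lemma}\label{twopoint}
There is $\sigma\in(0,0.01]$ with the following property. Let $m+n\le0.9N$. Let $\eta$ be a finite signed measure on $[1,\infty)$ with total mass $\delta\ge4/N$, such that
\[
\int w^2\,d|\eta|\le\sigma,\qquad\Big|\int we^{-wt}\,d\eta\Big|\le\sigma m^{-1/2}\quad(0\le t\le12\alpha).
\]
Then there are two populations with $m$ marked members and sizes $N$ and $N^+\in[(1+\delta/2)N,\,2N]$, whose data distributions are within $1/2$ in total variation. Their catchabilities lie in $\{1\}\cup\operatorname{supp}\eta$, and both have $H_1\le1+\int w^2d|\eta|$.
\end{lemma}
\begin{proof}
Write $\eta=\eta^+-\eta^-$ for the Jordan decomposition. Let $\nu^\pm$ be the counting measures with $\nu^\pm[w,\infty)=\lfloor N\eta^\pm[w,\infty)\rfloor$. Give every marked individual catchability $1$. In population $\theta^-$, the unmarked individuals are the atoms of $\nu^-$, together with enough individuals of catchability $1$ to bring the size to $N$. There are at least $n+0.09N$ of the latter. Obtain $\theta^+$ by replacing $\nu^-$ with $\nu^+$. Then $|N^+-N-\delta N|\le1$ and $\int w^2d\nu^\pm\le N\int w^2d|\eta|$. Only the bound on total variation remains to be proved.

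In either population, let $M$ be the number of unmarked individuals. With sums over the unmarked individuals, put
\[
X(t)=\sum1\{Z_i\le t\},\qquad V(t)=\sum(w_i-1)1\{Z_i>t\}.
\]
Let $\bar X,\bar V$ be their means, and put $\bar W=\bar X'=M-\bar X+\bar V$. Let $Z_{(i)}$ be the $i$th smallest unmarked clock, with $Z_{(0)}=0$. For $0\le i\le n$, the total catchability of the unmarked individuals left after $i$ of them are drawn is
\[
W_i=M-i+V(Z_{(i)})\ge0.09N.
\]
Let $t_i=\bar X^{-1}(i)$. Since $\bar X'\ge M-\bar X\ge0.09N$ while $\bar X\le n$, we have $t_i\le12\alpha$.

\medskip\noindent\emph{Random fluctuations.}
We have $|\bar V'(t)|\le\sigma Ne^{-t}$ and $\bar X'(t)\ge0.09Ne^{-t}$, so $|\bar V'|\le12\sigma\bar X'$. Therefore
\[
|W_i-\bar W(t_i)|=|V(Z_{(i)})-\bar V(t_i)|\le\|V-\bar V\|_\infty+12\sigma\|X-\bar X\|_\infty.
\]
For any real numbers $c_i$, symmetrization followed by Doob's inequality along the order of the clocks gives
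\[
\E\sup_t\Big|\sum c_i\big(1\{Z_i\le t\}-\mathbb P(Z_i\le t)\big)\Big|^2\le16\sum c_i^2 .
\]
Hence $\E\max_{i\le n}|W_i-\bar W(t_i)|^2\le C\sigma N$.

\medskip\noindent\emph{The means.}
The tails of $\nu^\pm$ and $N\eta^\pm$ at $w$ differ by at most $\min\{1,\sigma N/w^2\}$. The function $w\mapsto we^{-wt}$ vanishes at $0$ and is $1$-Lipschitz on $[0,\infty)$. Integrating by parts, we find for $t\le12\alpha$ that
\[
|\bar W^+(t)-\bar W^-(t)|\le\sigma Nm^{-1/2}+4\sqrt{\sigma N}\le\Delta:=5N\sqrt{\sigma/m}.
\]
Thus $|\bar X^+-\bar X^-|\le12\Delta$ on $[0,12\alpha]$. On this interval $\bar X'\ge cN$ and $|\bar W'|\le3N$ in both populations. It follows that $|t_i^+-t_i^-|\le C\Delta/N$ and $|\bar W^+(t_i^+)-\bar W^-(t_i^-)|\le C\Delta$. Taking independent clocks in the two populations, we conclude that
\begin{equation}\label{Wclose}
\E\max_{i\le n}(W_i^+-W_i^-)^2\le C\sigma N^2/m.
\end{equation}

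\medskip\noindent\emph{The data.}
Condition on the order of the unmarked clocks. The gaps between them are then independent exponentials with rates $W_0,W_1,\dots$, independent of the marked clocks. So if $i$ unmarked individuals have been drawn and $x\le m$ marked ones remain, the next draw is marked with probability $x/(x+W_i)$. The Kullback-Leibler divergence between these Bernoulli laws in the two populations is at most their $\chi^2$ divergence,
\[
\frac{x(W_i^+-W_i^-)^2}{W_i^-(x+W_i^+)^2}\le\frac{Cm}{N^3}(W_i^+-W_i^-)^2 .
\]
Sum over the $n\le N$ draws by the chain rule, and remove the conditioning by convexity. By \eqref{Wclose}, the divergence between the two data distributions is at most $C\sigma$. For small $\sigma$, Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Given the two populations of Lemma \ref{twopoint}, every estimator has relative error at least $\delta/8$ with probability at least $1/4$ under one of them. It remains to construct $\eta$.

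\medskip\noindent\emph{The case $p=\infty$.}
Put $\beta=\min\{K-1,1\}$ and $k=180+\lceil\min\{\kappa,\log N/\log\log N\}\rceil$. Let $x_l=1+\beta l/k$ for $0\le l\le k$. Lagrange interpolation gives numbers $c_l$ with $\sum_lc_lf(x_l)=f(0)$ for every polynomial $f$ of degree at most $k$. They satisfy $\sum c_l=1$ and
\[
\sum_l|c_l|\le\sum_l\frac{(2k/\beta)^k}{l!\,(k-l)!}\le(4e/\beta)^k.
\]
Let $\eta$ put mass $\delta c_l$ at $x_l$, where $\delta=\frac\sigma4(\beta/(4e))^k$. Then $\int w^2d|\eta|\le\sigma$. Also $\delta=N^{-o(1)}\ge4/N$ for large $N$.

The Taylor polynomial of degree $k$ of $w\mapsto we^{-wt}$ at $0$ has integral zero against $\eta$. So for $t\le12\alpha$,
\[
\Big|\int we^{-wt}d\eta\Big|\le\frac\sigma2\,\frac{(2t)^k}{k!}\le\sigma(24e\alpha/k)^k.
\]
If $k\ge\kappa$, the last power is at most $(\alpha/e)^\kappa=1/m$, since $k>24e^2$. Otherwise $k\ge\log N/\log\log N$, and the power is at most $N^{-1/2}\le m^{-1/2}$ for large $N$. Lemma \ref{twopoint} applies, and all catchabilities lie in $[1,K]$.

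\medskip\noindent\emph{The case $p=1$.}
Fix a smooth probability density $f_0$ on $\mathbb R$ supported in $[0,1]$. Put
\[
\Lambda=1+\sqrt{48\lambda},\qquad\chi(u)=\int f_0(\xi-\Lambda)\cos(\xi u)\,d\xi.
\]
The modulus of $\chi$ is bounded by that of the Fourier transform of $f_0$, so $\int(1+u^2)|\chi(u)|\,du\le C$ uniformly in $\Lambda$. Let $\eta$ be the image of $c_3\chi(u)(1+u^2)^{-1}du$ under the map $w=1+u^2$, where $c_3>0$ is a small constant. Then $\int w^2d|\eta|\le Cc_3$. For $0<t\le12\alpha$,
\[
\Big|\int we^{-wt}d\eta\Big|=c_3e^{-t}\sqrt{\pi/t}\int f_0(\xi-\Lambda)e^{-\xi^2/(4t)}d\xi\le Cc_3e^{-\Lambda^2/(8t)}\le Cc_3m^{-1/2},
\]
and the bound extends to $t=0$ by continuity. Choose $c_3$ so that $Cc_3\le\min\{\sigma,K-1\}$. The total mass of $\eta$ is
\[
\delta=c_3\pi\int f_0(\xi-\Lambda)e^{-\xi}d\xi\ge c\exp(-\sqrt{48\lambda}\,).
\]
This exceeds $4/N$ for large $N$, because $\lambda\le\log N$. Lemma \ref{twopoint} applies and gives $H_1\le K$.
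\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Alho} J. M. Alho. Logistic regression in capture-recapture models. \emph{Biometrics} 46:623--635, 1990.
\bibitem{AK} G. Andreatta and G. M. Kaufman. Estimation of finite population properties when sampling is without replacement and proportional to magnitude. \emph{J. Amer. Statist. Assoc.} 81:657--666, 1986.
\bibitem{BRF} Y. Berchenko, J. D. Rosenblatt and S. D. W. Frost. Modeling and analyzing respondent-driven sampling as a counting process. \emph{Biometrics} 73:1189--1198, 2017.
\bibitem{BWWF} Y. Berchenko, R. G. White, C. Wejnert and S. D. W. Frost. Analysis of a capture-recapture estimator for the size of populations with heterogenous catchability, and its evaluation on RDS data from rural Uganda. arXiv preprint, November 2011.
\bibitem{BNW} P. J. Bickel, V. N. Nair and P. C. C. Wang. Nonparametric inference under biased sampling from a finite population. \emph{Ann. Statist.} 20:853--878, 1992.
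\bibitem{BE} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{CP} D. Coman and E. A. Poletsky. Transcendence measures and algebraic growth of entire functions. \emph{Invent. Math.} 170:103--145, 2007.
\bibitem{CWH} F. W. Crawford, J. Wu and R. Heimer. Hidden population size estimation from respondent-driven sampling: a network approach. \emph{J. Amer. Statist. Assoc.} 113:755--766, 2018.
\bibitem{Donoho} D. L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16:1390--1420, 1988.
\bibitem{Fellows} I. E. Fellows. Methods for improved RDS estimation. arXiv:2612.04557, 2026.
\bibitem{GM} J. B. Garnett and D. E. Marshall. \emph{Harmonic Measure}. Cambridge University Press, 2005.
\bibitem{Gile} K. J. Gile. Improved inference for respondent-driven sampling data with application to HIV prevalence estimation. \emph{J. Amer. Statist. Assoc.} 106:135--146, 2011.
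\bibitem{Gordon} L. Gordon. Successive sampling in large finite populations. \emph{Ann. Statist.} 11:702--706, 1983.
\bibitem{GA} I. B. J. Goudie and J. Ashbridge. A conditionally-unbiased estimator of population size based on plant-capture in continuous time. \emph{Comm. Statist. Theory Methods} 29:2605--2619, 2000.
\bibitem{HGM} M. S. Handcock, K. J. Gile and C. M. Mar. Estimating hidden population size using respondent-driven sampling data. \emph{Electron. J. Stat.} 8:1491--1521, 2014.
\bibitem{Heckathorn} D. D. Heckathorn. Respondent-driven sampling: a new approach to the study of hidden populations. \emph{Social Problems} 44:174--199, 1997.
\bibitem{Huggins} R. M. Huggins. On the statistical analysis of capture experiments. \emph{Biometrika} 76:133--140, 1989.
\bibitem{JLM} J. E. Johndrow, K. Lum and D. Manrique-Vallier. Estimating the observable population size from biased samples: a new approach to population estimation with capture heterogeneity. arXiv:1606.02235, 2016.
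\bibitem{Khan} B. Khan, H.-W. Lee, I. Fellows and K. Dombrowski. One-step estimation of networked population size: respondent-driven capture-recapture with anonymity. arXiv:1710.03953, 2017.
\bibitem{KH} B. J. Kim and M. S. Handcock. Population size estimation using multiple respondent-driven sampling surveys. \emph{J. Surv. Stat. Methodol.} 9:94--120, 2021.
\bibitem{Link} W. A. Link. Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59:1123--1130, 2003.
\bibitem{LYC} C. J. Lloyd, P. S. F. Yip and K. S. Chan. Estimating the number of faults: efficiency of removal, recapture, and seeding. \emph{IEEE Trans. Reliab.} 48:369--376, 1999.
\bibitem{McL} K. R. McLaughlin, L. G. Johnston, X. Jakupi, D. Gexha-Bunjaku, E. Deva and M. S. Handcock. Modeling the visibility distribution for respondent-driven sampling with application to population size estimation. \emph{Ann. Appl. Stat.} 18:683--703, 2024.
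\bibitem{OSW} A. Orlitsky, A. T. Suresh and Y. Wu. Estimating the number of unseen species: a bird in the hand is worth $\log n$ in the bush. arXiv:1511.07428, 2015.
\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{Proc. STOC}, 685--694, 2011.
\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47:857--883, 2019.
\end{thebibliography}

\end{document}
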